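\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tR}{\tilde R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[Neural Networks for Critical SQG]{A Negative-Norm Approach to Neural Network Error Estimates for the Critical SQG Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abdo, Hu and Lin showed that solutions of the periodic critical surface quasi-geostrophic (SQG) equation can be approximated by neural networks that are not periodic: suitable residuals can be made small, and they control the error in Sobolev norms. We give a short proof of both statements. We test the error equation against $(1+\sqrt{-\Delta})^{-1}$ applied to the error. This test function is periodic even though the network is not, and no boundary integral has to be estimated. The resulting bound is linear in the residuals, and it depends polynomially, rather than exponentially, on the penalized norm of the network.
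\end{abstract}

\maketitle

\section{Introduction}

The fractional Laplacian $\Lambda=\sqrt{-\Delta}$ and the Riesz transform $R=\na\Lambda^{-1}$ supply the dissipation and the velocity in the critical SQG equation \cite{CV,CTV,KNV}. On the torus they act on periodic functions, so they cannot be applied directly to a standard neural network. Abdo, Hu and Lin \cite{AHL} resolved this by using the integral representations of the two operators as definitions. With $Q=[-\pi,\pi]^2$, they set
\begin{equation}\label{ops}
\tL g(x)=P.V.\int_Q\big(g(x)-g(x+y)\big)K(y)\,dy,\qquad
\tR g(x)=P.V.\int_Q g(x+y)R^*(y)\,dy,
\end{equation}
where
\[
K(y)=\frac1{2\pi}\sum_{k\in\ZZ^2}\frac1{|y+2\pi k|^3},\qquad
R^*(y)=\frac{y}{2\pi|y|^3}+\sum_{k\in\ZZ^2\setminus\{0\}}\left(\frac{y+2\pi k}{2\pi|y+2\pi k|^3}-\frac{k}{|2\pi k|^3}\right).
\]
For smooth periodic $g$, these are the classical formulas for $\Lambda g$ and $Rg$ (see \cite{CC,CTV}). The main result of \cite{AHL} has two parts. First, a loss function built from $\tL$ and $\tR$ can be made arbitrarily small by \texttt{tanh} networks \cite[Theorem 4.2]{AHL}. Second, this loss controls the $L^2_tH^s_x$ distance from the network to the solution \cite[Theorem 4.3]{AHL}.

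The difficulty lies in the second part. It is approached in \cite{AHL} by an $H^s$ energy estimate, which requires a lower bound for $\int_Q g\,\tL g\,dx$. That bound is obtained by passing to the whole plane with a cutoff, applying the C\'ordoba--C\'ordoba inequality, and estimating singular integrals of $g^2$ along $\pa Q$. The transport term contributes further boundary integrals.

In this paper, we prove both parts without these steps. Since the error is measured in $L^2$ in time, it can be obtained from the \emph{dissipation} of an energy that is half a derivative weaker. We therefore test the equation for each derivative $g$ of the error against $(1+\Lambda)^{-1}(g|_Q)$. This is a periodic $H^1$ function, so integration by parts against it is exact for periodic $g$, and in general costs only the distance from $g$ to the periodic functions. The argument also gives more: the exponential factor in \cite[Theorem 4.3]{AHL} becomes a polynomial, and \cite[Theorem 4.2]{AHL} holds with three fewer derivatives on the data.

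The individual tools are known. Energy estimates in $H^{-1/2}$ for differences of SQG solutions go back to Resnick \cite{Res}, and an inhomogeneous version appears in \cite{BM}. The commutator cancellation in Lemma \ref{coer} is of the kind used to define weak SQG solutions \cite{Mar,Res}. Zeinhofer, Masri and Mardal \cite{ZMM} used dual estimates to treat boundary penalties for neural network solutions of linear PDEs. Periodization by a partition of unity is standard in distribution theory, and our final step is a form of the continuation argument used in a posteriori error analysis, as in \cite{KNS}. Our contribution is to use the negative norm to handle the lack of periodicity. Later work on nonlocal equations avoids the boundary mismatch by changing the approximant, through spectral mollification \cite{ACHY} or exactly periodic architectures \cite{ACGHY}. Here the networks and the loss are those of \cite{AHL}.

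Section \ref{S2} fixes notation, and Section \ref{S3} contains three lemmas on $\tL$ and $\tR$. The two error estimates are proved in Section \ref{S4}. Appendix \ref{AP} deduces the regularity of the exact solution from \cite{KNV}. Appendix \ref{BP}, which is not used elsewhere, recovers the lower bound of \cite{AHL} for $\int_Q g\,\tL g\,dx$.

\section{Functional Spaces and Notation}\label{S2}

We write $nQ=[-n\pi,n\pi]^2$, and we denote the inner product and norm of $L^2(Q)$ by $(\cdot,\cdot)$ and $\|\cdot\|$. Functions are real-valued, and $\|g\|_{H^m(U)}^2=\sum_{|\alpha|\le m}\|D^\alpha g\|_{L^2(U)}^2$. The space $H^m(\TT^2)$ consists of the $2\pi\ZZ^2$-periodic functions in $H^m_{loc}(\RR^2)$, with the norm of $H^m(Q)$. The lack of periodicity of $g\in H^m_{loc}(\RR^2)$ is measured by
\[
[g]_m^2=\sum_{j=1}^2\|g(\cdot+2\pi e_j)-g\|_{H^m(2Q)}^2,\qquad e_1=(1,0),\quad e_2=(0,1).
\]
Adding a periodic function to $g$ does not change $[g]_m$.

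If $g$ is square integrable on $Q$ and $g|_Q=\sum_{k\in\ZZ^2}g_ke^{ik\cdot x}$, we put
\[
Jg=\sum_{k\in\ZZ^2}\frac{g_k}{1+|k|}\,e^{ik\cdot x}\in H^1(\TT^2).
\]
The operator $J$ is self-adjoint on $L^2(Q)$, and Parseval's identity gives
\begin{equation}\label{J}
(1+\Lambda)Jg=g\ \text{ on }Q,\qquad \|Jg\|_{H^1(Q)}\le\|g\|,\qquad \|Jg\|^2\le(g,Jg)\le\|g\|^2.
\end{equation}

We use the Leibniz bound $\|gh\|_{H^m}\le C\|g\|_{W^{m,\infty}}\|h\|_{H^m}$, the embedding $H^{m+2}\subset C^m$ on closed boxes of dimension two or three, and the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|\na g\|_{W^{m,\infty}(Q)}\le C\|g\|_{H^m(Q)}^{1/3}\|g\|_{H^{m+3}(Q)}^{2/3}.
\end{equation}
Constants $C$ may change between occurrences and may depend on the Sobolev indices, which are nonnegative integers.

\section{Properties of the Operators $\tL$ and $\tR$}\label{S3}

In both kernels, the term with index $k\ne0$ is $O(|k|^{-3})$ uniformly on $Q$; for $R^*$ this follows from the mean value theorem. Hence
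\begin{equation}\label{ker}
0\le K(y)\le\frac C{|y|^3},\qquad \left|R^*(y)-\frac y{2\pi|y|^3}\right|\le C,\qquad y\in Q\setminus\{0\}.
\end{equation}
Since $K$ is even and $R^*$ is odd,
\begin{equation}\label{sym}
\begin{aligned}
\tL g(x)&=\frac12\int_Q\big(2g(x)-g(x+y)-g(x-y)\big)K(y)\,dy,\\
\tR g(x)&=\frac12\int_Q\big(g(x+y)-g(x-y)\big)R^*(y)\,dy.
\end{aligned}
\end{equation}
The integrands are bounded by $C\|g\|_{C^2(x+Q)}|y|^{-1}$ and $C\|g\|_{C^1(x+Q)}|y|^{-1}$, respectively. Thus both operators are well defined on smooth functions and commute with derivatives.

\begin{lem}\label{bdd}
For every $m\ge0$ and every smooth $g$,
\[
\|\tL g\|_{H^m(Q)}\le C\|g\|_{H^{m+1}(2Q)},\qquad \|\tR g\|_{H^m(Q)}\le C\|g\|_{H^m(2Q)}.
\]
\end{lem}

\begin{proof}
By \eqref{sym}, $\tL$ and $\tR$ act on $C_c^\infty(\RR^2)$ as Fourier multipliers with symbols
\[
\int_Q\big(1-\cos(\xi\cdot y)\big)K(y)\,dy\qquad\text{and}\qquad i\int_Q\sin(\xi\cdot y)R^*(y)\,dy.
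\]
By \eqref{ker} and scaling, the first lies between $0$ and $C\int_{\RR^2}(1-\cos(\xi\cdot y))|y|^{-3}dy=C'|\xi|$. The second differs by a bounded function from
\[
\frac i{2\pi}\int_{|\omega|=1}\omega\int_0^1\frac{\sin(r\,\xi\cdot\omega)}r\,dr\,d\omega,
\]
which is bounded because the sine integral is bounded. Plancherel's theorem gives both estimates with all norms taken over $\RR^2$. The values of $\tL g$ and $\tR g$ on $Q$ depend only on $g|_{2Q}$, so it remains to apply these estimates to a Sobolev extension of $g|_{2Q}$.
\end{proof}

We extend $\tL$ and $\tR$ to these Sobolev spaces by continuity. The extensions still commute with derivatives and agree with $\Lambda$ and $R$ on periodic functions. The next lemma shows that $[g]_m$ controls the distance from $g$ to the periodic functions.

\begin{lem}\label{per}
For every $g\in H^m_{loc}(\RR^2)$ there is $v\in H^m(\TT^2)$ with $\|g-v\|_{H^m(2Q)}\le C[g]_m$. In particular,
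\begin{equation}\label{big}
\|g\|_{H^m(2Q)}\le2\|g\|_{H^m(Q)}+C[g]_m.
\end{equation}
\end{lem}

\begin{proof}
Mollifying the indicator function of $Q$ gives a smooth $\chi$, supported in the interior of $2Q$, with $\sum_k\chi(\cdot+2\pi k)=1$. The function $v=\sum_k(\chi g)(\cdot+2\pi k)$ is periodic, and
\[
g(x)-v(x)=\sum_{k\in\ZZ^2}\chi(x+2\pi k)\big(g(x)-g(x+2\pi k)\big).
\]
If $x$ and $x+2\pi k$ both lie in the interior of $2Q$, then $k\in\{-1,0,1\}^2$, and the two points are joined within $2Q$ by at most two steps $\pm2\pi e_j$. For $|\beta|\le m$, the $L^2$ norm of $D^\beta g(x)-D^\beta g(x+2\pi k)$ over the set of such $x$ is therefore at most $2[g]_m$. Leibniz's rule gives the first claim. The second follows because $\|v\|_{H^m(2Q)}=2\|v\|_{H^m(Q)}$.
\end{proof}

Our main lemma treats dissipation and transport together.

\begin{lem}\label{coer}
Let $u\in H^3(\TT^2)$ be a divergence-free vector field and let $g\in H^1_{loc}(\RR^2)$. Then
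\[
(\tL g+u\cdot\na g,\,Jg)\ge\|g\|^2-C\big(1+\|u\|_{H^3(\TT^2)}\big)\,\|g\|\,\big(\|Jg\|+[g]_1\big).
\]
\end{lem}

\begin{proof}
Put $z=Jg$, and write $C_u$ for constants of the form $C(1+\|u\|_{H^3(\TT^2)})$. Consider the linear functional
\[
B(h)=(\tL h+u\cdot\na h,\,z)-(h,\,\Lambda z-u\cdot\na z).
\]
It vanishes on $H^1(\TT^2)$, by integration by parts on the torus. Lemma \ref{bdd} and \eqref{J} give $|B(h)|\le C_u\|h\|_{H^1(2Q)}\|g\|$. With $v$ from Lemma \ref{per}, we obtain
\[
|B(g)|=|B(g-v)|\le C_u[g]_1\|g\|.
\]
Since $g=z+\Lambda z$ on $Q$ and $(z,u\cdot\na z)=0$,
\[
(g,\,\Lambda z-u\cdot\na z)=\|g\|^2-(g,z)-(\Lambda z,u\cdot\na z).
\]
It remains to bound the last term by $C_u\|g\|\|z\|$. In Fourier series,
\[
(\Lambda z,u\cdot\na z)=4\pi^2i\sum_{k,l}|k|\,(u_{k-l}\cdot l)\,z_l\overline{z_k}
=2\pi^2i\sum_{k,l}\big(|k|-|l|\big)(u_{k-l}\cdot l)\,z_l\overline{z_k}.
\]
For the second equality, we averaged the absolutely convergent sum with its image under $(k,l)\mapsto(-l,-k)$, using $z_{-k}=\overline{z_k}$ and the divergence-free condition $u_{k-l}\cdot k=u_{k-l}\cdot l$. Now $\big||k|-|l|\big|\le|k-l|$, so the Cauchy--Schwarz inequality yields
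\[
|(\Lambda z,u\cdot\na z)|\le C\Big(\sum_k|k||u_k|\Big)\|\na z\|\|z\|\le C_u\|g\|\|z\|.\qedhere
\]
\end{proof}

\section{Application to the Critical SQG Equation}\label{S4}

Fix $T>0$ and consider
\begin{equation}\label{SQG}
\pa_t\psi+u\cdot\na\psi+\Lambda\psi=0,\qquad u=R^\perp\psi=(-R_2\psi,R_1\psi),\qquad\psi(0)=\psi_0,
\end{equation}
on $[0,T]\times\TT^2$, where $\psi_0$ has mean zero. If $\psi_0\in H^m(\TT^2)$ with $m\ge3$, the unique solution satisfies
\begin{equation}\label{reg}
\sup_{[0,T]}\|\psi\|_{H^m(\TT^2)}\le C\big(T,m,\|\psi_0\|_{H^m(\TT^2)}\big),\qquad
\pa_t^j\psi\in L^\infty(0,T;H^{m-j}(\TT^2)),\quad0\le j\le m;
\end{equation}
see Appendix \ref{AP}. The same then holds for $u$.

\subsection{Physics-Informed Neural Networks}
A physics-informed neural network \cite{RPK} is trained by minimizing the residuals of an equation and of its side conditions. We write $\phi=\psi_\theta$ for a \texttt{tanh} network with parameters $\theta$. It is a smooth function of $(t,x)\in\RR\times\RR^2$, and its PDE residual is
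\[
\cR_i=\pa_t\phi+\tR^\perp\phi\cdot\na\phi+\tL\phi.
\]
For an integer $s\ge0$, the interior, initial, boundary and periodicity errors of \cite{AHL} are, in our notation,
\begin{align*}
(\cE_G^i)^2&=\int_0^T\|\cR_i\|_{H^s(Q)}^2\,dt,\qquad\qquad(\cE_G^t)^2=\|\phi(0)-\psi_0\|_{H^s(Q)}^2,\\
(\cE_G^b)^2&=\int_0^T\sum_{|\alpha|\le s}\sum_{j=1}^2\int_{Q\cap\{x_j=-\pi\}}\big|D^\alpha\phi(x+2\pi e_j)-D^\alpha\phi(x)\big|^2\,d\sigma\,dt,\\
(\cE_G^{per})^2&=\int_0^T\Big([\phi]_{s+1}^2+\sum_{k\in\{-2,\dots,2\}^2}\|\phi-\phi(\cdot-2\pi k)\|_{H^s(2Q)}^2+\sum_{|\alpha|\le s}\big[(D^\alpha\phi)^2\big]_1^2\Big)\,dt.
\end{align*}
Here $D^\alpha$ is a spatial derivative. We denote the combined size of these errors by $\delta$, and the penalty term, which follows an idea of \cite{BTU}, by $M$:
\[
\delta^2=(\cE_G^i)^2+(\cE_G^t)^2+(\cE_G^b)^2+(\cE_G^{per})^2,\qquad M^2=\int_0^T\|\phi\|_{H^{s+3}(Q)}^2\,dt.
\]
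Given $\lambda>0$, the \emph{generalization error} $\cE_G=\cE_G[s;\theta]$ and the \emph{total error} $\cE=\cE[s;\theta]$ are defined by
\[
\cE_G^2=\delta^2+\lambda M^2,\qquad\cE^2=\int_0^T\|\phi-\psi\|_{H^s(Q)}^2\,dt.
\]
The two questions of \cite{AHL} are the following.
\begin{itemize}
\item[\textbf{Q1}:] Can $\cE_G$ be made arbitrarily small? (Theorem \ref{exist}.)
\item[\textbf{Q2}:] Does $\cE_G$ control $\cE$? (Theorem \ref{total}.)
\end{itemize}

\subsection{Error Estimates}
Both answers start from the equation for the error $w=\phi-\psi$. Since $\tL\psi=\Lambda\psi$ and $\tR\psi=R\psi$, subtracting \eqref{SQG} from the definition of $\cR_i$ gives
\begin{equation}\label{err}
\pa_tw+\tL w+u\cdot\na w+\tR^\perp w\cdot\na\phi=\cR_i\qquad\text{on }[0,T]\times Q.
\end{equation}
For \textbf{Q1} we use the same general approximation result as \cite{AHL}; see also \cite{DLM}.

\begin{lem}[{\cite[Lemma A.1]{HLRT}}]\label{nn}
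Let $\Omega$ be a box and $f\in H^m(\Omega)$. For each integer $N>5$ there is a \texttt{tanh} network $f^N$ with
\[
\|f-f^N\|_{H^k(\Omega)}\le C(1+\ln^kN)N^{k-m},\qquad0\le k\le m-1,
\]
where $C$ does not depend on $N$.
\end{lem}

\begin{Thm}\label{exist}
Let $s\ge0$ and $m\ge s+4$ be integers, and let $\psi_0\in H^m(\TT^2)$. There are \texttt{tanh} networks $\phi^N$ and a constant $C_0$, independent of $N$, such that for all large $N$,
\[
\delta\le C_0(1+\ln^{s+3}N)N^{s+3-m},\qquad M\le C_0.
\]
In particular, for any $\epsilon>0$, choosing $\lambda=\epsilon^2/(2C_0^2)$ and $N$ large gives $\cE_G\le\epsilon$.
\end{Thm}

This contains \cite[Theorem 4.2]{AHL}, which assumes $m\ge s+7$.

\begin{proof}
Let $\Omega=[0,T]\times6Q$ and $\eta=(1+\ln^{s+3}N)N^{s+3-m}$, with $N$ so large that $\eta\le1$. By \eqref{reg}, $\psi\in H^m(\Omega)$. Lemma \ref{nn} provides a network $\phi=\phi^N$ with
\[
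\|w\|_{C^{s+1}(\Omega)}\le C\|w\|_{H^{s+3}(\Omega)}\le C\eta.
\]
Hence $M\le C$ and $\|\phi\|_{C^{s+1}(\Omega)}\le C$. By \eqref{err} and Lemma \ref{bdd},
\[
\|\cR_i\|_{H^s(Q)}\le\|\pa_tw\|_{H^s(Q)}+C\big(1+\|u\|_{W^{s,\infty}(Q)}+\|\na\phi\|_{W^{s,\infty}(Q)}\big)\|w\|_{H^{s+1}(2Q)}\le C\eta.
\]
Each expression that is squared and integrated in $\cE_G^t$, $\cE_G^b$ or $\cE_G^{per}$ is a polynomial in the values of $D^\beta\phi$, $|\beta|\le s+1$, at points of $\Omega$. It vanishes when $\phi$ is replaced by $\psi$, so it is uniformly $O(\eta)$. Therefore $\delta\le C\eta$.
\end{proof}

We now turn to \textbf{Q2}.

\begin{Thm}\label{total}
Let $s\ge0$ be an integer and let $\psi_0\in H^{s+3}(\TT^2)$. There is a constant $C$, depending only on $T$, $s$ and $\|\psi_0\|_{H^{s+3}(\TT^2)}$, such that every smooth function $\phi$ on $[0,T]\times\RR^2$ satisfies
\begin{equation}\label{main}
\cE\le C(1+M)^3\,\delta.
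\end{equation}
In particular, the bound of \cite[Theorem 4.3]{AHL} holds for every \texttt{tanh} network and every $\lambda>0$:
\begin{equation}\label{old}
\cE^2\le C\,\cE_G^2\Big(1+\frac1{\sqrt\lambda}\Big)\exp\Big(C+\frac{\cE_G}{\sqrt\lambda}\Big).
\end{equation}
\end{Thm}

\begin{proof}
By \eqref{reg}, the $H^{s+3}(\TT^2)$ norms of $\psi$ and $u$ are at most $C$ on $[0,T]$. Write $w_\alpha=D^\alpha w$, and define the following functions of time:
\begin{align*}
X&=\|w\|_{H^s(Q)},&Y&=\sum_{|\alpha|\le s}(w_\alpha,Jw_\alpha),\\
\rho&=\big(\|\cR_i\|_{H^s(Q)}^2+[w]_{s+1}^2\big)^{1/2},&a&=1+\|\na w\|_{W^{s,\infty}(Q)}.
\end{align*}
By \eqref{J} and the identity $[w]_{s+1}=[\phi]_{s+1}$,
\begin{equation}\label{data}
\sum_{|\alpha|\le s}\|Jw_\alpha\|^2\le Y\le X^2,\qquad Y(0)+\int_0^T\rho^2\,dt\le\delta^2.
\end{equation}

\smallskip
\noindent\textbf{Step 1. The energy inequality.}
For $|\alpha|\le s$, differentiating \eqref{err} gives
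\begin{equation}\label{erra}
\pa_tw_\alpha+\tL w_\alpha+u\cdot\na w_\alpha=D^\alpha\cR_i-\big(D^\alpha(u\cdot\na w)-u\cdot\na w_\alpha\big)-D^\alpha(\tR^\perp w\cdot\na\phi).
\end{equation}
In $L^2(Q)$, the first term on the right is bounded by $\rho$, and the second by $C\|u\|_{W^{s,\infty}(Q)}X\le CX$. By Lemma \ref{bdd} and \eqref{big}, the third is bounded by
\[
C\|\na\phi\|_{W^{s,\infty}(Q)}\|w\|_{H^s(2Q)}\le Ca(X+\rho).
\]
Each $w_\alpha$ is Lipschitz in time with values in $L^2(Q)$, and $J$ is bounded and self-adjoint, so $Y'=2\sum_\alpha(\pa_tw_\alpha,Jw_\alpha)$ almost everywhere. We pair \eqref{erra} with $Jw_\alpha$, apply Lemma \ref{coer} with $g=w_\alpha$, and sum over $\alpha$. Since $[w_\alpha]_1\le\rho$, this yields
\begin{equation}\label{en}
\tfrac12Y'+X^2\le CX\big(Y^{1/2}+\rho\big)+Ca(X+\rho)Y^{1/2}.
\end{equation}
As $a\ge1$, Young's inequality gives $Y'+X^2\le Ca^2Y+C\rho^2$. Set $E(t)=\big(\int_0^tX^2\,d\tau\big)^{1/2}$, so that $E(T)=\cE$. Gronwall's inequality for $Y+E^2$, together with \eqref{data}, shows that
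\begin{equation}\label{gron}
E(t)\le C\delta\exp\Big(C\int_0^ta^2\,d\tau\Big),\qquad0\le t\le T.
\end{equation}

\smallskip
\noindent\textbf{Step 2. Removal of the exponential.}
Let $L=1+\|w\|_{L^2(0,T;H^{s+3}(Q))}$, so that $\cE\le L\le C(1+M)$. By \eqref{GN} and H\"older's inequality,
\[
\int_0^ta^2\,d\tau\le2T+C\int_0^tX^{2/3}\|w\|_{H^{s+3}(Q)}^{4/3}\,d\tau\le2T+C\big(E(t)L^2\big)^{2/3}.
\]
Since $E$ is continuous, $E(0)=0$ and $L\ge1$, there is $t_*\in[0,T]$ with $E(t_*)=\cE/L^3$. Then $E(t_*)L^2=\cE/L\le1$, so \eqref{gron} at $t=t_*$ gives $\cE/L^3\le C\delta$. This proves \eqref{main}.

Finally, \eqref{old} follows by squaring \eqref{main} and using $(1+M)^6\le6!\,e^{1+M}$, $\delta\le\cE_G$ and $M\le\cE_G/\sqrt\lambda$.
\end{proof}

\begin{rem}
In the $H^s$ energy inequality of \cite{AHL}, the boundary and periodicity errors appear to the first power, so Gronwall's inequality alone leaves a term that is linear in $\cE_G$. In \eqref{en}, the residual $\rho$ is always multiplied by $X$ or $Y^{1/2}$. This is why the quadratic bound \eqref{old} follows directly.
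\end{rem}

\subsection{Conclusion}
Theorems \ref{exist} and \ref{total} answer \textbf{Q1} and \textbf{Q2}. For $\psi_0\in H^{s+4}(\TT^2)$ and $\lambda=\epsilon^2/(2C_0^2)$, there are networks with $\cE_G\le\epsilon$. Every such network has $M\le\sqrt2\,C_0$, and hence $\cE\le C\epsilon$. Moreover, the proof of Theorem \ref{total} uses $\delta$ only through \eqref{data}. The boundary error and the last two sums in $\cE_G^{per}$ can therefore be dropped from the loss.

\appendix

\section{Regularity of the Exact Solution}\label{AP}

We include the standard derivation of \eqref{reg} from the theorem of Kiselev, Nazarov and Volberg.

\begin{Thm}[\cite{KNV}]\label{knv}
For smooth periodic $\psi_0$, problem \eqref{SQG} has a unique global smooth solution, and
\[
\|\na\psi(t)\|_{L^\infty}\le C\|\na\psi_0\|_{L^\infty}\exp\exp\big(C\|\psi_0\|_{L^\infty}\big),\qquad t\ge0.
\]
\end{Thm}

\begin{proof}[Proof of \eqref{reg}]
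All norms are over $\TT^2$. Suppose first that $\psi_0$ is smooth. For $|\alpha|\le m$, the commutator $D^\alpha(u\cdot\na\psi)-u\cdot\na D^\alpha\psi$ is a sum of products of components of $D^\beta\na u$ and $D^\gamma\na\psi$, with $|\beta|+|\gamma|\le m-1$. We estimate both factors in $L^4$, use the boundedness of $R$ on $L^4$, and interpolate between $L^4$ and $W^{m-1,4}$. This gives
\[
\frac12\frac d{dt}\|\psi\|_{H^m}^2+\|\Lambda^{1/2}\psi\|_{H^m}^2\le C\|\na\psi\|_{L^4}\|\psi\|_{W^{m,4}}\|\psi\|_{H^m}.
\]
As $\psi$ has mean zero, $\|\psi\|_{W^{m,4}}\le C\|\Lambda^{1/2}\psi\|_{H^m}$, and so $\frac d{dt}\|\psi\|_{H^m}^2\le C\|\na\psi\|_{L^\infty}^2\|\psi\|_{H^m}^2$. Since $H^m\subset W^{1,\infty}$, Theorem \ref{knv} and Gronwall's inequality give the bound in \eqref{reg}.

Two solutions satisfy $\frac d{dt}\|\psi_1-\psi_2\|^2\le2\|\na\psi_1\|_{L^\infty}\|\psi_1-\psi_2\|^2$, which gives uniqueness. For $\psi_0\in H^m$, it also shows that the solutions with mollified data converge in $C([0,T];L^2)$, and hence in $C([0,T];H^{m-1})$ by interpolation. The limit solves \eqref{SQG} and inherits the $H^m$ bound.

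The claim about time derivatives follows by induction from
\[
\pa_t^{j+1}\psi=-\Lambda\pa_t^j\psi-\na\cdot\sum_{l=0}^j\binom jl\,\pa_t^lu\;\pa_t^{j-l}\psi,\qquad j<m.
\]
In each product, both factors are bounded in $H^{m-j}$ and at least one is bounded in $H^2$, so the product is bounded in $H^{m-j}$.
\end{proof}

\section{The Lower Bound for $(g,\tL g)$}\label{BP}

Properties (P1), (P2) and (R1)--(R3) of \cite[Theorems 3.1 and 3.2]{AHL} are immediate from \eqref{sym} and Lemma \ref{bdd}. The remaining property, (P3), was not needed above, but it also has a short proof. Below, $n$ is the outward unit normal to $\pa Q$.

\begin{prop}
For $g\in C^2(5Q)$, we have $(g,\tL g)\ge\mathcal A(g):=-\frac12\int_{\pa Q}\tR(g^2)\cdot n\,d\sigma$, and
\[
|\mathcal A(g)|\le C\|g\|_{L^2(2Q)}^2+C\left|\int_{\pa Q}P.V.\int_Q\frac{y\cdot n(x)}{|y|^3}\,g(x+y)^2\,dy\,d\sigma(x)\right|.
\]
If $g=\psi-\phi$ with $\psi$ periodic and $\phi$ smooth, then $|\mathcal A(g)|\le C[\phi^2]_1+C\|\psi\|_{W^{1,\infty}(Q)}[\phi]_1$.
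\end{prop}

\begin{proof}
Termwise differentiation gives $\na\cdot R^*=-K$ on $Q\setminus\{0\}$. Also $R^*\cdot n=0$ on $\pa Q$. To see this for $y_1=\pi$, sum the first component over $k_1$ with $k_2$ fixed. The translates of $y_1/(2\pi|y|^3)$ cancel under $k_1\mapsto-1-k_1$, and the subtracted constants cancel under $k_1\mapsto-k_1$. The other sides follow by symmetry.

For $h\in C^2(5Q)$, integrate $\na_y\big(h(x+y)-h(x)\big)\cdot R^*(y)$ by parts over $Q\cap\{|y|>r\}$. The circle $|y|=r$ contributes $O(r)$, because the linear Taylor term has mean zero on it. Letting $r\to0$ gives $\tL h=-\na\cdot\tR h$ on $Q$. Next, as in \cite{CC},
\[
2g(x)\tL g(x)-\tL(g^2)(x)=\int_Q\big(g(x)-g(x+y)\big)^2K(y)\,dy\ge0.
\]
Integration over $Q$ gives $(g,\tL g)\ge\mathcal A(g)$, and \eqref{ker} gives the first bound on $\mathcal A(g)$. For the second, pairing opposite sides of $Q$ yields
\[
\mathcal A(g)=-\frac12\sum_{j=1}^2\int_{Q\cap\{x_j=-\pi\}}\tR_j\big(g^2(\cdot+2\pi e_j)-g^2\big)\,d\sigma.
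\]
By the trace theorem and Lemma \ref{bdd}, $|\mathcal A(g)|\le C[g^2]_1$. Since $\psi$ is periodic,
\[
[g^2]_1=[\phi^2-2\psi\phi]_1\le[\phi^2]_1+C\|\psi\|_{W^{1,\infty}(Q)}[\phi]_1.\qedhere
\]
\end{proof}

\end{document}
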